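# FedFog Revisited: Tight Convergence of Federated Learning for Every Gradient Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for federated learning (FL) usually summarize the users' data by a few second moments. Such guarantees can be loose for a given population, and they say nothing when the gradient noise has infinite variance. We determine the last-iterate error of FedFog, or equivalently of Federated Averaging, on smooth strongly convex losses for *every* distribution of the users' stochastic gradients that has a finite mean. We first bound the error almost surely by a deterministic quantity plus one scalar martingale. This removes the bounded-gradient and bounded-variance assumptions from the convergence theorem of Nguyen *et al.* and improves its rate. We then prove a matching lower bound for each distribution separately. After a burn-in, the worst-case error is, up to constants, the error of the pooled sample mean plus a drift term. The drift is proportional to the expected norm of a sum of $\min\{\lfloor\kappa\rfloor,G\}$ uploads from randomly chosen users, where $\kappa$ is the condition number and $G$ is the number of global rounds. One learning-rate schedule attains this error for all distributions and all moments.

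## I. Introduction

Edge devices collect data that differ widely in content and quality. Some devices produce occasional very large gradients, and a few may disagree strongly with all the others. Federated Averaging (FedAvg) [2] lets each device take several stochastic gradient descent (SGD) steps between aggregations, so these irregularities move the local models apart before they can average out.

Nguyen, Chatzinotas, Ottersten and Duong [1] proposed FedFog, which implements FedAvg over a fog-cloud network. For $J$ users (UEs), $L$ local iterations and $G$ global rounds, their Theorem 1 states that

$$
\mathbb E\|\mathbf w^G-\mathbf w^*\|^2\le\frac{\max\{\psi_0^2D^2,\;256\,G\Theta/\lambda^2\}}{(G+\psi_0)^2},\qquad \Theta\asymp L^2\delta^2+\frac{L\gamma^2}{J}+L\mu\bar\varepsilon. \tag{1}
$$

Here the losses are $\lambda$-strongly convex and $\mu$-smooth, $\kappa=\mu/\lambda$, $\psi_0=\max\{64\kappa,4L\}$, and $D$ is the initial distance to the optimum $\mathbf w^*$. The constant $\delta^2$ bounds the second moment of the stochastic gradients, $\gamma^2$ is their average variance, and $\bar\varepsilon$ is the average local suboptimality of $\mathbf w^*$. This paper replaces (1) by a two-sided estimate.

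### A. Related Works

**FL with finite variance.** Koloskova *et al.* [3] removed the gradient bound. Up to logarithms, and after order $\kappa$ rounds, their result gives the mean squared error

$$
\frac{\gamma^2}{\lambda^2JLG}+\frac{\kappa\,(\zeta^2+\gamma^2/L)}{\lambda^2G^2}, \tag{2}
$$

where $\zeta^2$ is the mean squared norm of the local gradients at $\mathbf w^*$; see also [5, Table 2]. Lower bounds over classes defined by second moments appear in [4]–[7]. Patel *et al.* [8], [9] obtained sharper rates under additional assumptions such as Hessian similarity.

**Bias of local updates.** Mangold *et al.* [10] expanded the stationary bias of FedAvg for small constant learning rates, assuming higher derivatives and higher moments. Wang [11] found the exact worst-case fixed-point bias in terms of $\zeta$ for deterministic quadratic and proximal updates.

**Heavy tails and high probability.** Plain single-machine SGD converges when the noise has a finite moment of order $p>1$ [12]–[14]. Distributed guarantees under this condition have been obtained with clipping [15], [16]. Zhu *et al.* [17] proved high-probability bounds for a batched FL method.

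### B. Research Gap and Main Contributions

The finite-time bounds above treat all populations with the same few moments alike. Where they are tight, they are tight for a worst-case distribution. To our knowledge, no earlier result gives matching upper and lower bounds for an arbitrary prescribed distribution. Our contributions are as follows.

- We prove an almost-sure error bound that needs only a first moment of the noise (Theorem 1). It yields moment and high-probability bounds with linear speedup. For finite variance it gives (2) without logarithms and with $\kappa$ replaced by $\min\{\kappa,G\}$.
- We characterize the error in every $L^p$ norm for every collection of gradient distributions (Theorem 2, our main result). The lower bound covers all deterministic schedules with $0\le\eta_g\le1/(2\lambda)$. The schedule that attains it does not depend on the distributions.
- We evaluate the formula in two cases. Under $\alpha$-stable noise, linear speedup holds exactly when $\min\{\kappa,G\}J^{\alpha-1}\lesssim G$. With one outlying UE, the mean squared error is smaller than (2) by a factor of order $J/\kappa$.

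*Paper Organization and Mathematical Notations:* Section II fixes the model, and Section III gives the schedule and the upper bound. Section IV states the characterization, Section V evaluates it, and Section VI concludes. Proofs are in the appendices. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$ and $z_+=\max\{z,0\}$. The letters $c$ and $C$ denote positive absolute constants, and $C_p$ depends only on $p$.

**Table I: Main symbols**

| Symbol | Meaning |
|---|---|
| $N=JLG$ | Total number of stochastic gradients |
| $k=\min\{\lfloor\kappa\rfloor,G\}$ | Effective condition number |
| $\mathbf b_j=\nabla F_j(\mathbf w^*)$ | Gradient of UE $j$ at the optimum |
| $\eta_g$ | Learning rate in round $g$ |
| $D$ | Upper bound on the initial distance to $\mathbf w^*$ |

## II. Preliminaries and Definitions

### A. Fog-Cloud Computing Model

In FedFog, each UE uploads the sum of its $L$ stochastic gradients. Each fog server adds the uploads of its UEs, and the cloud takes a step along the average over all UEs. Both aggregations are linear, so the assignment of UEs to fog servers does not affect the iterates. We therefore use a single UE index $j\in\{1,\dots,J\}$.

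### B. Federated Learning Model

Let $\mathbf w^*$ minimize $F=\frac1J\sum_jF_j$, so that $\sum_j\mathbf b_j=\mathbf 0$. Start from a fixed $\mathbf w^0$ with $\|\mathbf w^0-\mathbf w^*\|\le D$. Round $g=0,\dots,G-1$ sets $\mathbf w^g_{j,0}=\mathbf w^g$ and computes

$$
\mathbf w^g_{j,\ell+1}=\mathbf w^g_{j,\ell}-\eta_g\big(\nabla F_j(\mathbf w^g_{j,\ell})+\boldsymbol\xi^g_{j,\ell}\big)\quad(0\le\ell<L),\qquad \mathbf w^{g+1}=\frac1J\sum_j\mathbf w^g_{j,L}. \tag{3}
$$

We number the triples $(g,\ell,j)$ lexicographically by $t=1,\dots,N$. The symbol $\mathbb E_t$ denotes expectation given all randomness preceding $t$. A quantity indexed by $t$ is *predictable* if that randomness determines it.

**Definition 1.** Let $P=(P_1,\dots,P_J)$ be distributions on $\mathbb R^q$ whose means exist and sum to zero. A problem has *type $P$* if the $t$-th stochastic gradient is $\nabla f_t(\mathbf w^g_{j,\ell})$, where the mini-batch losses $f_t$ are independent, $\lambda$-strongly convex and $\mu$-smooth, and satisfy

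$$
\mathbb E\nabla f_t=\nabla F_j,\qquad \nabla f_t(\mathbf w^*)\sim P_j.
$$

The model dimension may exceed $q$, in which case draws from $P_j$ are padded with zeros. The problem is *additive* if every $f_t-F_j$ is affine.

**Definition 2.** For $r,z\ge0$, let $\Phi_r(z)=\sqrt{r^2+z}-r$. The pseudo-Huber function is $H_r(\mathbf x)=\Phi_r(\|\mathbf x\|^2)$.

The function $H_r$ grows quadratically below the scale $r$ and linearly above it.

## III. FedFog: Learning-Rate Design and Convergence

### A. Proposed Learning-Rate Design

Fix an integer $G_0\ge0$ and a number $\psi\ge\max\{12,6\kappa/L\}$. We use

$$
\eta_g=\frac{6}{\lambda L\,n_g},\qquad n_g=\psi+(g-G_0)_+. \tag{4}
$$

The initial error will be multiplied by

$$
\pi_G=e^{-3G_0/\psi}\Big(\frac{\psi}{\psi+G-G_0}\Big)^3.
$$

The choice $G_0=0$ needs no knowledge of $G$, as in [1]. The choice $G_0=\lfloor G/2\rfloor$ gives $\pi_G\le e^{-G/\psi}$.

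### B. Convergence Analysis

In this section the noise may depend on the past in any way that respects Assumption 2.

**Assumption 1.** Each $F_j$ is $\lambda$-strongly convex and $\mu$-smooth.

**Assumption 2.** There are finite deterministic functions $\nu_j$ such that, whenever $t$ belongs to UE $j$, we have $\mathbb E_t\boldsymbol\xi_t=\mathbf 0$ and $\mathbb E_tH_s(\boldsymbol\xi_t)\le\nu_j(s)$ for all $s>0$.

A bounded conditional first moment suffices for Assumption 2. The next three lemmas are proved in Appendix A.

**Lemma 1.** Let $V\ge0$ be differentiable, with $V(\mathbf u+\mathbf v)\le V(\mathbf u)+\langle\nabla V(\mathbf u),\mathbf v\rangle+\beta^2\|\mathbf v\|^2$ for some $\beta>0$ and all $\mathbf u,\mathbf v$. For $r>0$, the function $W=\Phi_r\circ V$ satisfies $\|\nabla W\|\le\beta$ and

$$
W(\mathbf u+\mathbf v)\le W(\mathbf u)+\langle\nabla W(\mathbf u),\mathbf v\rangle+3H_r(\beta\mathbf v).
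$$

In particular, with $\mathbf e_i=\nabla H_r(\mathbf u+\sum_{i'<i}\mathbf v_{i'})$, we have $\|\mathbf e_i\|\le1$ and

$$
H_r\Big(\mathbf u+\sum_i\mathbf v_i\Big)\le H_r(\mathbf u)+\sum_i\big[\langle\mathbf e_i,\mathbf v_i\rangle+3H_r(\mathbf v_i)\big]. \tag{5}
$$

The second lemma is a version of Klass's $K$-function estimates [18].

**Lemma 2.** Let $X_1,\dots,X_n$ be independent centered random vectors, and put $Q=\sum_i\|X_i\|^2$. For $p\ge1$ and $s\ge0$,

$$
\|\sqrt Q\|_{L^p}\le\sqrt{12}\,\Big\|\sum_iX_i\Big\|_{L^p},\qquad
\inf_{u>0}\Big\{u+\sum_i\mathbb EH_{s+u}(X_i)\Big\}\le48\,\mathbb EH_s\Big(\sum_iX_i\Big).
$$

The third lemma holds for every realization of the noise.

**Lemma 3 (One global round).** Let Assumption 1 hold. Suppose that $\eta=\eta_g\in(0,1/\mu]$ and $h=\eta L\le1/(2\lambda)$, and put $\theta_g=\min\{1,3\mu h\}$. For any radii $r_j\ge r>0$, there are predictable vectors $\mathbf e^g_{j,\ell}$ of norm at most one such that

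$$
\begin{aligned}
H_r(\mathbf w^{g+1}-\mathbf w^*)\le{}&e^{-\lambda h/2}H_r(\mathbf w^g-\mathbf w^*)+\sum_{j,\ell}\Big[\frac{2\eta}J\langle\mathbf e^g_{j,\ell},\boldsymbol\xi^g_{j,\ell}\rangle+6H_r\Big(\frac\eta J\boldsymbol\xi^g_{j,\ell}\Big)\Big]\\
&+\frac{6\theta_g}J\sum_j\Big[r_j-r+H_r(h\mathbf b_j)+\sum_\ell H_{r_j}(\eta\boldsymbol\xi^g_{j,\ell})\Big].
\end{aligned} \tag{6}
$$

Optimizing the radii leads to a sampling cost and a drift cost:

$$
\mathsf S=\frac1J\inf_{s>0}\Big\{s+LG\sum_j\nu_j(s)\Big\},\qquad
\mathsf R=\inf_{s>0,\;u_j\ge0}\Big\{s+\frac kJ\sum_j\big[u_j+L\nu_j(s+u_j)+H_s(L\mathbf b_j)\big]\Big\}.
$$

**Theorem 1.** Let Assumptions 1 and 2 hold, use (4), and let $G\ge\max\{1,2G_0\}$. For every $\epsilon>0$ there are adapted real variables $U_t$ with $|U_t|\le19\|\boldsymbol\xi_t\|$ such that, almost surely,

$$
\|\mathbf w^G-\mathbf w^*\|\le\pi_GD+\frac{12}{\lambda LG}\Big(8\mathsf S+576\mathsf R+\epsilon+\frac MJ\Big),\qquad M=\sum_{t=1}^N(U_t-\mathbb E_tU_t). \tag{7}
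$$

*Proof:* Given in Appendix B. ∎

Moment and tail bounds now follow from scalar martingale inequalities. Deriving tail bounds from pathwise inequalities is in the spirit of [19].

**Corollary 1.** In the setting of Theorem 1, let $1\le p\le2$ and suppose that $\mathbb E_t\|\boldsymbol\xi_t\|^p\le\gamma_j^p$. Put $\gamma^p=\frac1J\sum_j\gamma_j^p$ and $\zeta^p=\frac1J\sum_j\|\mathbf b_j\|^p$. Then

$$
\|\mathbf w^G-\mathbf w^*\|_{L^p}\le\pi_GD+\frac C\lambda\Big[\frac{\gamma}{(JLG)^{1-1/p}}+\frac{k^{1/p}}G\Big(\zeta+\frac{\gamma}{L^{1-1/p}}\Big)\Big]. \tag{8}
$$

Suppose further that $p=2$ and $\mathbb E_t\exp(\|\boldsymbol\xi_t\|^2/\gamma_j^2)\le2$. Then, for every $z>0$, with probability at least $1-e^{-z}$,

$$
\|\mathbf w^G-\mathbf w^*\|\le\pi_GD+\frac C\lambda\Big[\gamma\sqrt{\frac{1+z}{JLG}}+\frac{\sqrt k}G\Big(\zeta+\frac\gamma{\sqrt L}\Big)\Big]. \tag{9}
$$

*Proof:* Given in Appendix B. ∎

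**Remark 1.** Take $p=2$, $G_0=0$ and $\psi=\max\{12,6\kappa/L\}$. Then (8) gives

$$
\mathbb E\|\mathbf w^G-\mathbf w^*\|^2\le2\Big(\frac\psi{G+\psi}\Big)^6D^2+\frac C{\lambda^2}\Big[\frac{\gamma^2}{JLG}+\frac{\min\{\kappa,G\}}{G^2}\Big(\zeta^2+\frac{\gamma^2}L\Big)\Big].
$$

Under the assumptions of [1], read as usual conditionally on the past, we have $\zeta^2\le2\mu\bar\varepsilon$ and may take $\gamma\le\delta$. Hence this bound is at most a constant times (1) when $G\ge\psi_0$. For smaller $G$, the right side of (1) is at least $D^2/4$. For large $G$, the leading term falls from $\Theta/(\lambda^2G)$ to $\gamma^2/(\lambda^2JLG)$, a gain of order at least $JL^3$.

## IV. Tight Error of FedFog for Every Gradient Distribution

Fix $P$ as in Definition 1. Let the vectors $Z_j^g$ be independent, each a sum of $L$ independent draws from $P_j$. Thus $Z_j^g$ is the upload that UE $j$ would send if all its gradients were evaluated at $\mathbf w^*$. Let $Z^{(1)},\dots,Z^{(k)}$ be independent copies of the upload of a uniformly random UE. Define

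$$
\mathcal E_p=\underbrace{\frac1{\lambda JLG}\Big\|\sum_{g,j}Z_j^g\Big\|_{L^p}}_{\mathcal E_p^{\rm mean}}+\underbrace{\frac1{\lambda LG}\,\mathbb E\big\|Z^{(1)}+\dots+Z^{(k)}\big\|}_{\mathcal E^{\rm drift}}. \tag{10}
$$

The drift term involves only a first moment, whatever the value of $p$.

**Theorem 2.** Let $1\le p<\infty$, and let every $P_j$ have a finite $p$-th moment.

1. Use (4) with $\psi\ge18\kappa$ and $G\ge\max\{1,2G_0\}$. Every problem of type $P$ satisfies
$$
\|\mathbf w^G-\mathbf w^*\|_{L^p}\le\pi_GD+C_p\,\mathcal E_p.
$$
For additive problems, $\psi\ge\max\{12,6\kappa/L\}$ suffices.

2. Let $L\ge2$, $\kappa\ge2$ and $G\ge1$. There is an additive problem of type $P$ in dimension $q+1$ on which every deterministic schedule with $0\le\eta_g\le1/(2\lambda)$ satisfies
$$
\|\mathbf w^G-\mathbf w^*\|_{L^p}\ge c\min\{D,\mathcal E_p\}.
$$

*Proof:* Given in Appendix C. ∎

To combine the two parts, take $G_0=\lfloor G/2\rfloor$ when $D>\mathcal E_p$, and take $\eta_g\equiv0$ otherwise. For $L\ge2$, $\kappa\ge2$ and $G\ge18\kappa\log(D/\mathcal E_p)$, we obtain

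$$
c\min\{D,\mathcal E_p\}\le\inf_{0\le\eta_g\le1/(2\lambda)}\ \sup_{\text{type }P}\|\mathbf w^G-\mathbf w^*\|_{L^p}\le C_p\min\{D,\mathcal E_p\}. \tag{11}
$$

Over additive problems, (11) already holds for $G\ge\max\{12,6\kappa/L\}\log(D/\mathcal E_p)$.

**Remark 2.** The schedules in part 2 may be tuned with full knowledge of the problem. In the hard problem every $F_j-F$ is linear, so Hessian similarity alone cannot reduce $\mathcal E_p$. The lower bound concerns the update (3). It makes no claim about clipping, control variates, a separate server learning rate, or learning rates adapted to the observed gradients.

## V. Illustrative Results

**Integrable noise.** The law of large numbers in $L^1$ gives $\mathcal E_1\to0$ as $G\to\infty$, for every $P$. FedFog therefore converges in mean even if no moment above the first exists.

**Stable noise.** Let all $P_j$ be the same symmetric $\alpha$-stable law on $\mathbb R$, with $1<\alpha\le2$ and mean absolute value $\gamma$. A sum of $n$ draws has mean absolute value $\gamma n^{1/\alpha}$, so

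$$
\mathcal E_1=\frac{\gamma}{\lambda(JLG)^{1-1/\alpha}}\Big[1+\Big(\frac{kJ^{\alpha-1}}G\Big)^{1/\alpha}\Big].
$$

Suppose that (11) applies and $D\ge\mathcal E_1$. Then FedFog matches the pooled sample mean if and only if $kJ^{\alpha-1}\lesssim G$.

**One outlying UE.** Let the gradients be exact, with $\mathbf b_1=\mathbf b$ and $\mathbf b_j=-\mathbf b/(J-1)$ for $j>1$. Assume $J,G\ge\kappa\ge2$. The triangle inequality gives $\mathbb E\|\sum_iZ^{(i)}\|\le2kL\|\mathbf b\|/J$. This has the right order, because UE 1 is never drawn with probability at least $1/4$. Hence

$$
\mathcal E_2^2\asymp\frac{\kappa^2\|\mathbf b\|^2}{\lambda^2J^2G^2}.
$$

Since $\zeta^2=\|\mathbf b\|^2/(J-1)$, the bound (2) is larger by a factor of order $J/\kappa$.

## VI. Conclusion

We characterized the worst-case last-iterate error of FedFog for each distribution of the users' gradients at the optimum. It consists of the error of the pooled sample mean and a drift determined by $k$ random uploads. A schedule that ignores the distribution attains both terms. We did not optimize the constants, and the analogous question for partial participation is not addressed here.

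## Appendix A: Proof of Lemmas 1–3

The function $\Phi_r(z)=z/(\sqrt{r^2+z}+r)$ is concave and vanishes at zero. We use the following elementary facts.

- **(H1)** $H_r$ is a convex, nondecreasing, 1-Lipschitz function of the norm. For $r'\ge r$, we have $H_{r'}\le H_r\le H_{r'}+r'-r$. In particular, $\|\mathbf x\|\le r+H_r(\mathbf x)$.
- **(H2)** $H_r(a\mathbf x)=aH_{r/a}(\mathbf x)$ for $a>0$, and $H_r(a\mathbf x)\le a^2H_r(\mathbf x)$ for $a\ge1$.
- **(H3)** $\|\mathbf x\|^2/(2r+\|\mathbf x\|)\le H_r(\mathbf x)\le\min\{\|\mathbf x\|^2/r,\|\mathbf x\|\}\le3H_r(\mathbf x)$.
- **(H4)** $\Phi_r$ is subadditive, $\Phi_r(z)\le z/(2r)$, and $\Phi_r((1-a)z)\le(1-a/2)\Phi_r(z)$ for $a\in[0,1]$.

The last inequality follows from concavity and $z\Phi_r'(z)\ge\Phi_r(z)/2$.

We also use that a convex $\mu$-smooth function $f$ satisfies [22, Theorem 2.1.5]

$$
\frac{\|\nabla f(\mathbf u)-\nabla f(\mathbf w)\|^2}{2\mu}\le f(\mathbf u)-f(\mathbf w)-\langle\nabla f(\mathbf w),\mathbf u-\mathbf w\rangle\le\frac\mu2\|\mathbf u-\mathbf w\|^2. \tag{A.1}
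$$

Consequently, $\mathbf w\mapsto\mathbf w-\eta\nabla f(\mathbf w)$ is nonexpansive for $0\le\eta\le1/\mu$.

### A. Proof of Lemma 1

Minimizing the assumed upper bound over $\mathbf v$ gives $\|\nabla V\|^2\le4\beta^2V$. Thus $\|\nabla W\|=\|\nabla V\|/(2\sqrt{r^2+V})\le\beta$.

Put $z=\beta\|\mathbf v\|$, and consider the remainder $W(\mathbf u+\mathbf v)-W(\mathbf u)-\langle\nabla W(\mathbf u),\mathbf v\rangle$. It is at most $2z$ because $W$ is $\beta$-Lipschitz. It is at most $z^2/(2r)$ by concavity of $\Phi_r$ and the assumption on $V$. By (H3),

$$
\min\Big\{\frac{z^2}{2r},2z\Big\}\le\frac{3z^2}{2r+z}\le3H_r(\beta\mathbf v).
$$

Iterating with $V=\|\cdot\|^2$ and $\beta=1$ gives (5). ∎

### B. Proof of Lemma 2

Let $\varphi$ be convex and nondecreasing on $[0,\infty)$. For fixed signs $\varsigma_i$, write $\sum_i\varsigma_iX_i=A-B$, where $A+B=\sum_iX_i$. The vectors $A$ and $B$ are independent and centered, so Jensen's inequality gives

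$$
\mathbb E\varphi\big(\tfrac12\|A-B\|\big)\le\tfrac12\mathbb E\varphi(\|A\|)+\tfrac12\mathbb E\varphi(\|B\|)\le\mathbb E\varphi(\|A+B\|).
$$

For fixed $X_i$ and uniform random signs, $\|\sum_i\varsigma_iX_i\|$ has second moment $Q$ and fourth moment at most $3Q^2$. By Hölder's inequality, its mean is at least $\sqrt{Q/3}$. Averaging over the signs therefore yields

$$
\mathbb E\varphi\big(\sqrt{Q/12}\big)\le\mathbb E\varphi\Big(\Big\|\sum_iX_i\Big\|\Big).
$$

The choice $\varphi(z)=z^p$ proves the first claim. The choice $\varphi=H_s$ and (H2) give $m:=\mathbb E\Phi_s(Q)\le12\,\mathbb EH_s(\sum_iX_i)$.

Let $R_i=(s^2+\sum_{i'<i}\|X_{i'}\|^2)^{1/2}$. Telescoping gives $\Phi_s(Q)=\sum_iH_{R_i}(X_i)$. Since $R_i\le s+\Phi_s(Q)$, Markov's inequality gives $\mathbb P(R_i\le s+2m)\ge1/2$. Also, $R_i$ is independent of $X_i$. Hence

$$
m\ge\tfrac12\sum_i\mathbb EH_{s+2m}(X_i).
$$

Letting $u\downarrow2m$ bounds the infimum by $4m$. ∎

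### C. Proof of Lemma 3

Translate so that $\mathbf w^*=\mathbf 0$. Write $\mathbf x=\mathbf w^g$ and $\theta=\theta_g$, and omit $g$ from local quantities.

**Case 1: $3\mu h\le1$.** Fix a UE $j$ and put $\boldsymbol\sigma_\ell=\eta\sum_{i<\ell}(\mathbf b_j+\boldsymbol\xi_{j,i})$. Then $\mathbf w_{j,\ell}=\mathbf x-\mathbf d_\ell-\boldsymbol\sigma_\ell$, where

$$
\mathbf d_0=\mathbf 0,\qquad\mathbf d_{\ell+1}=\mathbf d_\ell+\eta\nabla\tilde f_\ell(\mathbf x-\mathbf d_\ell-\boldsymbol\sigma_\ell) \tag{A.2}
$$

and $\tilde f_\ell=F_j-F_j(\mathbf 0)-\langle\mathbf b_j,\cdot\rangle$. We will use only that each $\tilde f_\ell$ is $\lambda$-strongly convex and $\mu$-smooth, with minimum value $0$ at $\mathbf 0$.

Let $\boldsymbol\sigma'_\ell=\boldsymbol\sigma_\ell\mathbf 1\{\|\boldsymbol\sigma_\ell\|\le r\}$. Let $\mathbf d'_\ell$ solve (A.2) with $\boldsymbol\sigma'$ in place of $\boldsymbol\sigma$, and call its gradients $\mathbf v_\ell$. Nonexpansiveness and smoothness give

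$$
\|\mathbf d_{\ell+1}-\mathbf d'_{\ell+1}\|\le\|\mathbf d_\ell-\mathbf d'_\ell\|+\eta\mu\|\boldsymbol\sigma_\ell-\boldsymbol\sigma'_\ell\|. \tag{A.3}
$$

At $\mathbf w=\mathbf x-\mathbf d'_\ell-\boldsymbol\sigma'_\ell$, apply the left side of (A.1) with $\mathbf u=\mathbf 0$ and the right side with $\mathbf u=\mathbf x$. Together with $\tilde f_\ell(\mathbf x)\ge\frac\lambda2\|\mathbf x\|^2$, this gives a variant of the perturbed strong convexity inequality of [4]:

$$
\langle\mathbf v_\ell,\mathbf x\rangle\ge\frac\lambda2\|\mathbf x\|^2+\frac{\|\mathbf v_\ell\|^2}{2\mu}-\mu\|\mathbf d'_\ell\|^2-\mu\|\boldsymbol\sigma'_\ell\|^2.
$$

Put $A=\eta\sum_{\ell<L}\|\mathbf v_\ell\|^2$, so that $\|\mathbf d'_\ell\|^2\le hA$ for $\ell\le L$. Expanding the square, we get

$$
\|\mathbf x-2\mathbf d'_L\|^2\le(1-2\lambda h)\|\mathbf x\|^2+\frac A\mu\big(4\mu^2h^2+4\mu h-2\big)+4\eta\mu\sum_{\ell<L}\|\boldsymbol\sigma'_\ell\|^2.
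$$

The middle term is nonpositive because $\mu h\le1/3$. Apply (H4), then (A.3) with the Lipschitz property of $H_r$, and finally (H3):

$$
\begin{aligned}
H_r(\mathbf x-2\mathbf d_L)&\le(1-\lambda h)H_r(\mathbf x)+2\eta\mu\sum_{\ell<L}\min\Big\{\frac{\|\boldsymbol\sigma_\ell\|^2}r,\|\boldsymbol\sigma_\ell\|\Big\}\\
&\le(1-\lambda h)H_r(\mathbf x)+\frac{2\theta}L\sum_{\ell<L}H_r(\boldsymbol\sigma_\ell).
\end{aligned} \tag{A.4}
$$

By convexity, $H_r(\boldsymbol\sigma_\ell)\le\frac12H_r(2h\mathbf b_j)+\frac12H_r(2\eta\sum_{i<\ell}\boldsymbol\xi_{j,i})$. Using (H1), (5) and (H2), we obtain

$$
H_r(\boldsymbol\sigma_\ell)\le2H_r(h\mathbf b_j)+\frac{r_j-r}2+\sum_{i<\ell}\big[\eta\langle\mathbf e'_{j,i},\boldsymbol\xi_{j,i}\rangle+6H_{r_j}(\eta\boldsymbol\xi_{j,i})\big]. \tag{A.5}
$$

Similarly, for $\bar{\boldsymbol\sigma}=\frac\eta J\sum_{j,\ell}\boldsymbol\xi_{j,\ell}$, applying (5) in the order of $t$ gives

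$$
\tfrac12H_r(\mathbf x-2\bar{\boldsymbol\sigma})\le\tfrac12H_r(\mathbf x)+\sum_{j,\ell}\Big[\frac\eta J\langle\mathbf e''_{j,\ell},\boldsymbol\xi_{j,\ell}\rangle+6H_r\Big(\frac\eta J\boldsymbol\xi_{j,\ell}\Big)\Big]. \tag{A.6}
$$

The vectors $\mathbf e'$ and $\mathbf e''$ have norm at most one and depend only on $\mathbf x$ and earlier noise vectors.

Restore the index $j$ on $\mathbf d_L$. Since $\sum_j\mathbf b_j=\mathbf 0$,

$$
\mathbf w^{g+1}=\frac1{2J}\sum_j(\mathbf x-2\mathbf d_{j,L})+\frac12(\mathbf x-2\bar{\boldsymbol\sigma}).
$$

Convexity and (A.4)–(A.6) now give (6), with $\mathbf e_{j,\ell}=\frac12\big(\mathbf e''_{j,\ell}+\theta\frac{L-1-\ell}L\mathbf e'_{j,\ell}\big)$.

**Case 2: $3\mu h>1$, so that $\theta=1$.** We use the classical potential for gradient descent [20], with the loss replaced by its Moreau envelope. Moreau envelopes also serve as potentials in [21].

Fix $j$. Put $\rho=1-\eta\lambda$, $T\mathbf w=\mathbf w-\eta\nabla F_j(\mathbf w)$, and

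$$
\hat F(\mathbf w)=\min_{\mathbf v}\Big\{F_j(\mathbf v)+\frac{\|\mathbf w-\mathbf v\|^2}{2h}\Big\}-F_j(\mathbf 0).
$$

The envelope $\hat F$ is $(1/h)$-smooth, and convexity of $F_j$ gives

$$
\langle\mathbf b_j,\mathbf w\rangle-\tfrac h2\|\mathbf b_j\|^2\le\hat F(\mathbf w)\le F_j(\mathbf w)-F_j(\mathbf 0).
$$

The map $T$ is nonexpansive and does not increase $F_j$. Testing the minimum that defines $\hat F(T\mathbf w)$ with $T\mathbf v$ therefore shows that $\hat F(T\mathbf w)\le\hat F(\mathbf w)$. Strong convexity and $F_j(T\mathbf w)\le F_j(\mathbf w)-\frac\eta2\|\nabla F_j(\mathbf w)\|^2$ give

$$
\|T\mathbf w\|^2\le\rho\|\mathbf w\|^2-2\eta\big(F_j(T\mathbf w)-F_j(\mathbf 0)\big)\le\rho\|\mathbf w\|^2-2\eta\hat F(T\mathbf w).
$$

Let $\tau_0=0$ and $\tau_{\ell+1}=\rho\tau_\ell+\eta$, so that $0\le\tau_\ell\le h$ for $\ell\le L$. Define

$$
V_\ell(\mathbf w)=\|\mathbf w\|^2+2\tau_\ell\hat F(\mathbf w)+2\rho^{\ell-L}h^2\|\mathbf b_j\|^2.
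$$

The preceding inequalities and $\rho^L\ge1/2$ imply

$$
V_\ell(\mathbf w)\ge\|\mathbf w+\tau_\ell\mathbf b_j\|^2,\qquad V_{\ell+1}(T\mathbf w)\le\rho V_\ell(\mathbf w),\qquad V_0(\mathbf x)\le\|\mathbf x\|^2+4h^2\|\mathbf b_j\|^2.
$$

Lemma 1 applies to each $V_\ell$ with $\beta^2=2$. Put $W_\ell=\Phi_{r_j}(V_\ell(\mathbf w_{j,\ell}))$. Expanding around $T\mathbf w_{j,\ell}$ and using (H2) and (H4), we find

$$
W_{\ell+1}\le(1-\eta\lambda/2)W_\ell+\eta\langle\mathbf e'_{j,\ell},\boldsymbol\xi_{j,\ell}\rangle+6H_{r_j}(\eta\boldsymbol\xi_{j,\ell}),
$$

where $\mathbf e'_{j,\ell}$ is predictable and has norm at most $\sqrt2$. At the two ends of the round,

$$
W_0\le H_r(\mathbf x)+4H_r(h\mathbf b_j),\qquad H_r(\mathbf w_{j,L}+\tau_L\mathbf b_j)\le r_j-r+W_L.
$$

Since $\tau_L$ is the same for all UEs, $\mathbf w^{g+1}=\frac1J\sum_j(\mathbf w_{j,L}+\tau_L\mathbf b_j)$. Unrolling the recursion and using convexity proves (6), with $\mathbf e_{j,\ell}=\frac12(1-\eta\lambda/2)^{L-1-\ell}\mathbf e'_{j,\ell}$. ∎

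## Appendix B: Proof of Theorem 1 and Corollary 1

### A. Proof of Theorem 1

The schedule (4) satisfies the conditions of Lemma 3, with contraction factor $e^{-3/n_g}$. We have $12\le n_g\le n_{g+1}\le n_g+1$, and hence $e^{-1/n_g}\le n_g/n_{g+1}$. It follows that

$$
\prod_{g<G}e^{-3/n_g}\le\pi_G,\qquad\omega_g:=\prod_{g<i<G}e^{-3/n_i}\le\Big(\frac{n_{g+1}}{n_G}\Big)^3\le\frac43\Big(\frac{n_g}{n_G}\Big)^3.
$$

Put $a_g=n_G/n_g\ge1$, $\bar\eta=12/(\lambda LG)$ and $\bar\theta=\min\{1,36\kappa/G\}$. Since $n_G\ge G/2$,

$$
\eta_g\le a_g\bar\eta,\qquad\theta_g\le a_g\bar\theta,\qquad\omega_ga_g^3\le\tfrac43,\qquad G\bar\theta\le72k.
$$

Unroll (6) with radii that do not depend on $g$. By (H2), each nonnegative error term, multiplied by $\omega_g$, is at most $4/3$ times its value at $(\bar\eta,\bar\theta)$. The linear terms become $\frac{3\bar\eta}J\langle\tilde{\mathbf e}_t,\boldsymbol\xi_t\rangle$, where $\tilde{\mathbf e}_t$ is predictable and has norm at most one.

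Given $s_0,s>0$ and $u_j\ge0$, choose $r=\bar\eta(s_0/J+s)$ and $r_j=r+\bar\eta u_j$. By (H1) and (H2),

$$
\|\mathbf w^G-\mathbf w^*\|\le\pi_GD+\bar\eta\Big[\frac{s_0}J+s+\frac{8G\bar\theta}J\sum_j\big(u_j+H_s(L\mathbf b_j)\big)+\frac1J\sum_tU_t\Big],
$$

where

$$
U_t=3\langle\tilde{\mathbf e}_t,\boldsymbol\xi_t\rangle+8H_{s_0}(\boldsymbol\xi_t)+8\bar\theta H_{s+u_j}(\boldsymbol\xi_t).
$$

We have $|U_t|\le19\|\boldsymbol\xi_t\|$, and Assumption 2 gives $\mathbb E_tU_t\le8\nu_j(s_0)+8\bar\theta\nu_j(s+u_j)$. Choosing $s_0$ and $(s,u_1,\dots,u_J)$ nearly optimal in $\mathsf S$ and $\mathsf R$ proves (7). ∎

### B. Proof of Corollary 1

By (H3), $H_s(\mathbf x)\le s^{1-p}\|\mathbf x\|^p$, so we may take $\nu_j(s)=s^{1-p}\gamma_j^p$. Setting $u_j=0$ and balancing the terms gives

$$
J\mathsf S\le2\gamma N^{1/p},\qquad\mathsf R\le2k^{1/p}\big(L^{1/p}\gamma+L\zeta\big).
$$

The von Bahr–Esseen inequality [23] states that $\mathbb E|\sum_t\Delta_t|^p\le2\sum_t\mathbb E|\Delta_t|^p$ for real martingale differences $\Delta_t$ and $1\le p\le2$. Hence $\|M\|_{L^p}\le76\gamma N^{1/p}$. Taking $L^p$ norms in (7) and letting $\epsilon\to0$ proves (8).

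Under the exponential condition, $\mathbb E_t\exp(U_t^2/(19\gamma_j)^2)\le2$. The standard sub-Gaussian estimates [24, Proposition 2.5.2 and Lemma 2.6.8] give $\mathbb E_te^{a(U_t-\mathbb E_tU_t)}\le e^{Ca^2\gamma_j^2}$ for all real $a$. Chernoff's bound yields $\mathbb P(M>C\gamma\sqrt{Nz})\le e^{-z}$. Taking $\epsilon=\gamma\sqrt N/J$ in (7) proves (9). ∎

## Appendix C: Proof of Theorem 2

### A. Upper Bound

Translate so that $\mathbf w^*=\mathbf 0$, and set $\boldsymbol\xi_t=\nabla f_t(\mathbf 0)-\mathbf b_j$. These vectors are independent and centered.

For an additive problem they are the noise vectors in (3). For a general problem, $\psi\ge18\kappa$ puts every round in Case 1 of Lemma 3. There, (A.2) holds with $\tilde f_\ell=f_t-f_t(\mathbf 0)-\langle\nabla f_t(\mathbf 0),\cdot\rangle$, and the proof applies unchanged. In both situations, (7) holds with $\nu_j(s)=\mathbb EH_s(\boldsymbol\xi^0_{j,0})$.

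The sum $\sum_t\boldsymbol\xi_t$ has the law of $\sum_{g,j}Z_j^g$. Lemma 2 with $s=0$ gives

$$
J\mathsf S\le48\,\mathbb E\Big\|\sum_{g,j}Z_j^g\Big\|.
$$

Jensen's inequality gives $H_s(L\mathbf b_j)\le\mathbb EH_s(Z_j^0)$. Convexity and (H2) then give $\mathbb EH_s(Z_j^0-L\mathbf b_j)\le4\,\mathbb EH_s(Z_j^0)$. Apply Lemma 2 to the $L$ noise vectors of each UE, and then to the centered vectors $Z^{(i)}$:

$$
\mathsf R\le\inf_{s>0}\big\{s+193k\,\mathbb EH_s(Z^{(1)})\big\}\le193\cdot48\;\mathbb E\Big\|\sum_{i\le k}Z^{(i)}\Big\|.
$$

Finally, the Burkholder–Davis–Gundy inequality [25] states that $\|\sum_t\Delta_t\|_{L^p}\le C_p\|(\sum_t\Delta_t^2)^{1/2}\|_{L^p}$ for real martingale differences and $p\ge1$. Here $|U_t-\mathbb E_tU_t|\le19(\|\boldsymbol\xi_t\|+\mathbb E\|\boldsymbol\xi_t\|)$. With $Q=\sum_t\|\boldsymbol\xi_t\|^2$, Jensen's inequality gives $(\sum_t(\mathbb E\|\boldsymbol\xi_t\|)^2)^{1/2}\le\mathbb E\sqrt Q$. By Lemma 2,

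$$
\|M\|_{L^p}\le38C_p\|\sqrt Q\|_{L^p}\le38\sqrt{12}\,C_p\Big\|\sum_{g,j}Z_j^g\Big\|_{L^p}.
$$

Substituting these three estimates in (7) and letting $\epsilon\to0$ proves part 1.

### B. Lower Bound for the Sampling Term

Both hard problems have the following form. Write $\mathbf w=(\mathbf x,y)\in\mathbb R^q\times\mathbb R$ and start at $\mathbf w^0=(\mathbf 0,D)$. Let $f_t(\mathbf w)=f(\mathbf w)+\langle X_t,\mathbf x\rangle$, with independent $X_t\sim P_j$. The common function $f$ will be minimized at $\mathbf 0$, so that $F=f$ and $\mathbf w^*=\mathbf 0$.

First take $f=\frac\lambda2\|\cdot\|^2$, and put $\varpi=\prod_g(1-\lambda\eta_g)^L\in[0,1]$. Then

$$
y^G=\varpi D,\qquad\mathbf x^G=-\sum_{g,\ell}c_{g,\ell}\bar X_{g,\ell},\qquad\sum_{g,\ell}c_{g,\ell}=\frac{1-\varpi}\lambda,
$$

where the weights $c_{g,\ell}$ are deterministic and the averages $\bar X_{g,\ell}=\frac1J\sum_jX^g_{j,\ell}$ are i.i.d.

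Permuting the weights does not change the law of $\mathbf x^G$. Averaging over permutations and using the triangle inequality gives $\|\mathbf x^G\|_{L^p}\ge(1-\varpi)\mathcal E_p^{\rm mean}$. Therefore

$$
\|\mathbf w^G\|_{L^p}\ge\tfrac12\min\{D,\mathcal E_p^{\rm mean}\}. \tag{C.1}
$$

### C. Lower Bound for the Drift Term

Asymmetric curvature was used to turn local fluctuations into bias in [5], [6], and the separation of small and large learning rates appears in [4]. The loss below responds to fluctuations of every size and direction, which lets it handle an arbitrary $P$.

**Step 1: The loss.** We may assume $\mathcal E^{\rm drift}>0$. Put $\chi=1/(30\lambda G)$. By continuity and monotonicity, there is $r>0$ with

$$
r=k\,\mathbb EH_r(\chi Z^{(1)}/L). \tag{C.2}
$$

By (H1) and (5), $\frac\chi L\mathbb E\|\sum_iZ^{(i)}\|\le r+3r$. Hence $r\ge\mathcal E^{\rm drift}/120$.

Write $H=H_r$ and $\beta=\lambda k/2$. Consider the closed convex set $K=\{(\mathbf a,z):z\le-H(\mathbf a)\}$, and let

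$$
f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac\beta2\big(\|\mathbf w\|^2-\operatorname{dist}(\mathbf w,K)^2\big),\qquad\nabla f(\mathbf w)=\lambda\mathbf w+\beta\operatorname{proj}_K(\mathbf w).
$$

The projection is monotone and 1-Lipschitz, and $\lambda+\beta\le\mu$. Thus $f$ is $\lambda$-strongly convex and $\mu$-smooth. It is minimized at $\mathbf 0$ because $\mathbf 0\in K$.

For $y\ge0$, the projection of $(\mathbf x,y)$ is $(\mathbf a,-H(\mathbf a))$, where $\mathbf a$ minimizes $\|\mathbf x-\mathbf a\|^2+(y+H(\mathbf a))^2$. Since $\nabla H(\mathbf a)=\mathbf a/(r+H(\mathbf a))$, stationarity gives

$$
\mathbf x=\Big(2+\frac{y-r}{r+H(\mathbf a)}\Big)\mathbf a,\qquad\text{so}\qquad\|\mathbf x\|\le2\|\mathbf a\|+(y-r)_+. \tag{C.3}
$$

With $\eta=\eta_g$ and $\rho=1-\eta\lambda$, a local step reads

$$
\mathbf x_{\ell+1}=\rho\mathbf x_\ell-\eta\beta\mathbf a_\ell-\eta X_\ell,\qquad y_{\ell+1}=\rho y_\ell+\eta\beta H(\mathbf a_\ell). \tag{C.4}
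$$

In particular, all $y$-coordinates stay nonnegative.

**Step 2: The increase of $y$ in one round.** Put $h=\eta L$, and suppose that $\lambda h>1/(2G)$. Let $n$ be the largest integer with $n\le L$ and $n\eta\lambda\le1$. Then $n\ge2$ and $\rho^n\ge4^{-n\eta\lambda}\ge1/4$. Either $n=L$, or $n\eta\lambda>2/3$. For $m=\lfloor n/2\rfloor\ge n/3$ and $\tau=m\eta$, it follows that

$$
\frac1{6G}\le\min\Big\{\frac{\lambda h}3,\frac29\Big\}\le\lambda\tau\le\frac12. \tag{C.5}
$$

Fix a UE, and relabel the last $n$ steps of the round as $0,\dots,n-1$. Put

$$
A=\eta\beta\sum_{\ell<n}H(\mathbf a_\ell),\qquad B=A+(y_0-r)_+.
$$

From (C.3) and (C.4),

$$
y_n\ge\rho^ny_0+A/4,\qquad\|\mathbf x_\ell\|\le2\|\mathbf a_\ell\|+B. \tag{C.6}
$$

For $\ell<m$, let $\hat X_\ell=\frac1m\sum_{i=\ell}^{\ell+m-1}X_i$. Summing (C.4) gives

$$
\tau\hat X_\ell=\mathbf x_\ell-\mathbf x_{\ell+m}-\eta\sum_{i=\ell}^{\ell+m-1}(\lambda\mathbf x_i+\beta\mathbf a_i).
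$$

Let $\bar a=\frac1{2m}\sum_{i<2m}\|\mathbf a_i\|$. By (C.5) and (C.6),

$$
\tau\|\hat X_\ell\|\le2\|\mathbf a_\ell\|+2\|\mathbf a_{\ell+m}\|+2\tau(2\lambda+\beta)\bar a+\tfrac52B.
$$

We have $\chi/\tau\le1/5$ and $2\chi(2\lambda+\beta)\le1/6$. Since $\frac25+\frac25+\frac16<1$, property (H1) yields

$$
H(\chi\hat X_\ell)\le\tfrac25H(\mathbf a_\ell)+\tfrac25H(\mathbf a_{\ell+m})+\tfrac16H(\bar a)+\frac{5\chi B}{2\tau}.
$$

Average over $\ell<m$, and use $H(\bar a)\le\frac1{2m}\sum_{i<2m}H(\mathbf a_i)\le A/(2\tau\beta)$. Multiplying by $2\tau\beta=\lambda\tau k$ and using $5\chi\beta\le1$, we obtain

$$
\frac{\lambda\tau k}m\sum_{\ell<m}H(\chi\hat X_\ell)\le2A+(y_0-r)_+.
$$

The mean of $L$ draws is the average of its $L$ cyclic window means of length $m$. Jensen's inequality therefore gives $\mathbb EH(\chi\hat X_\ell)\ge\mathbb EH(\chi Z_j^0/L)$. The draws of the round are independent of $\mathbf w^g$. Restoring the index $j$ and using (C.2), we conclude that

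$$
\frac1J\sum_j\mathbb E\big\{2A_j+(y_{j,0}-r)_+\,\big|\,\mathbf w^g\big\}\ge\lambda\tau r. \tag{C.7}
$$

**Step 3: An arbitrary schedule.** Let $Y_g=\mathbb Ey^g$, which is finite because $\nabla f$ is Lipschitz. There are three cases.

- If $\lambda h\le1/(2G)$, then (C.4) gives $Y_{g+1}\ge(1-\frac1{2G})Y_g$.

- If $1/(2G)<\lambda h\le1/2$, then $n=L$, $\tau\ge h/3$ and $y_{j,0}=y^g$. Apply (C.7) on the event $\{y^g\le r\}$. Markov's inequality gives $r\,\mathbb P(y^g\le r)\ge r-Y_g$, so (C.6) yields
$$
Y_{g+1}\ge(1-\lambda h)Y_g+\frac{\lambda h}{24}(r-Y_g).
$$
The right side is a convex combination of $Y_g$ and $r/25$.

- If $\lambda h>1/2$, then $\lambda\tau\ge1/6$. By (C.6), $y_{j,n}\ge\frac18\big(2A_j+(y_{j,0}-r)_+\big)$. Hence (C.7) gives $Y_{g+1}\ge r/48$.

In every case, $Y_{g+1}\ge(1-\frac1{2G})\min\{Y_g,r/48\}$. Since $(1-\frac1{2G})^G\ge\frac12$, induction gives

$$
\|\mathbf w^G\|_{L^p}\ge Y_G\ge\tfrac12\min\{D,\mathcal E^{\rm drift}/5760\}. \tag{C.8}
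$$

One of the two terms in (10) is at least $\mathcal E_p/2$. Choosing the corresponding problem, and applying (C.1) or (C.8), proves part 2. ∎
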